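# Three Agents Replace the Model: Minimax Regret of Distributed Online Control for Unknown Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online control when $m$ agents operate copies of one stable linear system whose matrices are unknown and may change adversarially at every step. The disturbances and convex local costs are also adversarial. A single controller is known to suffer linear regret against disturbance-response policies in this setting. We show that the minimax individual regret drops to $\tilde\Theta(T^{2/3})$ with two agents, and to $\tilde\Theta(\sqrt{\Delta T})$ on every connected network with at least three agents and diameter $\Delta$. The last rate is attained in polynomial time, and revealing the model would not improve it. On a fixed network, a mismatch of size $\sigma$ between the copies adds $\tilde\Theta(\sqrt\sigma\,T)$. Against linear state feedback with $d_1$ states and $d_2$ inputs, $d_1+d_2+1$ agents suffice for square-root regret, and a number linear in the dimension is necessary in general. For arbitrary finite policy classes, the threshold $d_1+d_2+1$ is exact.

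## I. Introduction

Most regret guarantees in online control rest on a model, which is either given or estimated from past data. If the plant can change at every step, past data say nothing about its present behavior. Minasyan, Gradu, Simchowitz and Hazan [2] proved that this obstruction is real. On an unknown linear time-varying (LTV) system, every controller can be forced to incur linear regret against the standard convex policy classes.

Chang and Shahrampour [1] study a *network* of identical plants driven by the same adversarial disturbance. Each agent sees one part of a network cost, and its own trajectory is judged on the whole cost. For linear time-invariant (LTI) systems, they prove regret $\tilde O(\sqrt T)$ with known dynamics and $\tilde O(T^{2/3})$ with unknown dynamics. These match the corresponding single-controller guarantees.

Their model contains a resource that a single controller lacks: several responses of the plant to the same environment. We ask whether this resource can replace the model altogether, and how many agents that takes. No agent can be sacrificed to exploration, because each must have small regret. Our contributions are as follows.

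1. **Three agents suffice in every dimension.** On any connected network with $m\ge3$, an efficient algorithm has regret $\tilde O(\sqrt{d_2\Delta T})$ against disturbance-response policies, however fast the system varies (Theorem 1). It needs no controllability assumption. It also handles mismatched copies, partial observations and moving comparators.

2. **Two agents form a separate regime.** Their minimax regret is $\tilde\Theta(T^{2/3})$ (Theorem 2). The lower bound holds even with unlimited communication and with the second agent's cost ignored. Together with Theorem 3, this gives the following classification for fixed dimensions.

| Number of agents | 1 | 2 | 3 or more |
|---|---|---|---|
| Minimax regret | $\Theta(T)$ [2] | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(\sqrt{\Delta T})$ |

3. **State feedback needs a larger team.** Against the linear feedback benchmark of [1], any connected network with $m>d_1+d_2$ attains regret $\tilde O(\sqrt{d_1d_2\Delta T})$ on unknown LTV systems. If $d_1=d_2=d$ and $m\le d/300$, no bound $\mathrm{poly}(d,\log T)\sqrt T$ is possible (Theorem 4). For arbitrary finite classes, regret falls from linear to square-root at exactly $m=d_1+d_2+1$ (Theorem 5).

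## II. Related Literature

**Online Control:** Agarwal et al. [3] obtained $\tilde O(\sqrt T)$ regret for known LTI systems, and Hazan et al. [4] obtained $\tilde O(T^{2/3})$ for unknown ones. We use the disturbance-response parameterization of Simchowitz et al. [5]. For known systems, Xu [6] competes with general policy classes by averaging simulated trajectories. The upper bound in Theorem 5 uses that method.

**Unknown Time-Varying Dynamics:** Besides its linear lower bound, [2] gives an upper bound that grows with the variability of the system. For state feedback, it gives an inefficient algorithm with a nonparametric rate and shows that planning is NP-hard. Nortmann and Mylvaganam [7] represent an LTV system by an ensemble of offline experiments. Lemma 5 is an online version of their idea.

**Distributed Learning and Control:** Chang [8] improves the dependence of [1] on the stability margin for known LTI systems. That paper leaves unknown dynamics, partial observation and time variation open. Wan et al. [9] determine the network dependence of decentralized online convex optimization, and Theorem 3(c) uses the same kind of delay argument. Agents that share realized transitions also appear in tabular reinforcement learning [10].

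**Bandit Feedback:** Our gradient estimate combines multi-point feedback [11] with perturbations of the input [12]. The two-agent upper bound combines batching [13] with convex bandits [14]. The two-agent lower bound uses the multi-scale random walk of Dekel et al. [15]. Its new ingredient is a geometric conflict between recovering the uncontrolled state and learning a policy.

## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $v^{(k)}$, $e_k$ | $k$-th coordinate of $v$, $k$-th basis vector |
| $(a)_+$ | $\max\{a,0\}$ |
| $\mathrm{Proj}_{\mathcal X}$ | Euclidean projection onto $\mathcal X$ |
| $\mathrm{TV}$ | Total variation distance |

The letter $C$ denotes a quantity bounded by a polynomial in the constants $\kappa,1/\gamma,W,G_c,R,H$ introduced below. It may change between occurrences. The notation $\tilde O$ hides such factors and powers of $\log T$. Throughout, $T\ge4$.

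### B. Dynamical System and Cost Model

All agents start from the same state $x_1$. Agent $i$ evolves as
$$x_{i,t+1}=A_tx_{i,t}+B_tu_{i,t}+w_t+\zeta_{i,t},\qquad x_{i,t}\in\mathbb R^{d_1},\quad u_{i,t}\in\mathbb R^{d_2}.$$
The *mismatch* $\zeta_{i,t}$ is a measurable function of $(x_{i,t},u_{i,t})$ with norm at most $\sigma\le1$. The *nominal system* has no mismatch. An oblivious adversary fixes the matrices, disturbances, mismatch functions and local costs $c_{i,t}$. Only the costs are ever revealed. The dynamics of [1] are the case of constant matrices and $\sigma=0$.

**Network Structure:** The agents are the vertices of a known connected graph $\mathcal G$ with diameter $\Delta$. In round $t$, agent $i$ observes $x_{i,t}$, exchanges messages with its neighbors twice, applies $u_{i,t}$, and then learns the function $c_{i,t}$. The protocol of [1] has one exchange per round, and Remark 1 explains when that is enough.

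**Centralized Benchmark and Individual Regret:** Let $c_t=\frac1m\sum_i c_{i,t}$. Let $(x^\pi_t,u^\pi_t)$ be the trajectory of a policy $\pi$ on the nominal system. The regret of agent $j$ against a class $\Pi$ is
$$\mathrm{Reg}^j_T(\Pi)=\mathbb E\sum_{t=1}^Tc_t(x_{j,t},u_{j,t})-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(x_t^\pi,u_t^\pi).$$
The regret in [1] is $m$ times this quantity. Minimax regret refers to the worst agent.

### C. Stable Linear Feedback

**Definition 1.** A gain $K$ is $(\kappa,\gamma)$-stable if $\|K\|\le\kappa$ and
$$\|(A_{t-1}-B_{t-1}K)\cdots(A_s-B_sK)\|\le\kappa(1-\gamma)^{t-s}\qquad\text{for all }s<t.$$
The class $\mathcal K$ consists of the policies $u=-Kx$ with such gains.

The agents do not know in advance which gains belong to $\mathcal K$.

### D. Disturbance-Response Controllers

Let $x^{\rm nat}_t$ be the nominal state under zero input, with $x^{\rm nat}_t=0$ for $t\le0$. Stack $x^{\rm nat}_t,\dots,x^{\rm nat}_{t-H+1}$ into a vector $\phi_t$.

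**Definition 2.** The class $\mathcal M$ consists of the policies $u^M_t=M\phi_t$ with $\|M\|_F\le R$.

For LTI systems, $w_{t-1}=x_t^{\rm nat}-Ax_{t-1}^{\rm nat}$. This class therefore includes the disturbance feedback controllers used in [1], [3], for suitable $H$ and $R$. For LTV systems, disturbance response and state feedback are incomparable [2], so we treat both.

## IV. Distributed Online Control against Disturbance-Response Policies

Without a model, an agent can neither execute a policy in $\mathcal M$ nor compute a gradient. Algorithm 1 assigns one extra trajectory to each task. If two agents always apply $v_t$ and $(1-\delta)v_t$, extrapolating their states to zero input gives $x_t^{\rm nat}$. A third agent adds a small random input, and its response gives a gradient estimate.

To assign roles, choose a *prober* $p$ whose removal leaves $\mathcal G$ connected, and a neighbor $r$ of $p$, called the *root*. Take a maximal matching of $\mathcal G-p$ that covers $r$. In each matched pair, name one *leader* and one *partner*, with $r$ a leader. The remaining vertices of $\mathcal G-p$ are *followers*. By maximality, each follower has a matched neighbor.

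---

**Algorithm 1: Distributed control by extrapolation**

**Require:** step size $\eta$. Set $\delta=\max\{\sqrt\sigma,1/T\}$, $h=\lceil\gamma^{-1}\log T\rceil$, $\tau=3\Delta+h$ and $M_1=\dots=M_{\tau+1}=0$.

For $t=1,\dots,T$:

1. Each leader $a$ and its partner $b$ exchange states and compute
$$\hat x^a_t=\delta^{-1}\big(x_{b,t}-(1-\delta)x_{a,t}\big).$$
They stack the last $H$ estimates into $\hat\phi^a_t$ and set $v^a_t=M_t\hat\phi_t^a$. The root also receives $x_{p,t}$ and sets $z_t=(x_{p,t}-x_{r,t})/\delta$.

2. Each follower receives $v_t^a$ from a matched neighbor. The root draws $\xi_t$ uniformly from $\{\pm d_2^{-1/2}\}^{d_2}$ and sends $v_t^r+\delta\xi_t$ to $p$.

3. Leaders and followers apply $v_t^a$, partners apply $(1-\delta)v^a_t$, and $p$ applies $v_t^r+\delta\xi_t$.

4. The following runs on a breadth-first tree during the next $3\Delta$ rounds. The root broadcasts $(x_{r,t},u_{r,t})$ and collects the average $g_t=(g_t^x,g_t^u)$ of the minimum-norm local subgradients at that point. It computes
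$$\hat\nabla_t=g_t^u(\hat\phi^r_t)^\top+d_2\langle g_t^x,z_t\rangle\sum_{s=\max\{1,t-h\}}^{t-1}\xi_s(\hat\phi^r_s)^\top$$
and broadcasts $M_{t+\tau+1}=\mathrm{Proj}_{\mathcal M}(M_{t+\tau}-\eta\hat\nabla_t)$.

---

Each edge carries $O(Hd_1d_2)$ numbers per round.

**Remark 1.** If $\sigma=0$ and the $\xi_t$ come from a shared seed, one exchange suffices unless $\mathcal G$ is a star. This is immediate for a triangle. Every other non-star contains a path on four vertices. Extend this path to a spanning tree, delete the path's middle edge $(r,p)$, and two-color both subtrees. According to color, agents on the side of $r$ apply $1$ or $1-\delta$ times $M_t\phi_t$. Agents on the side of $p$ apply these multiples of $M_t\phi_t+\delta\xi_t$. Both $r$ and $p$ use the factor $1$. Every agent then recovers $x_t^{\rm nat}$ from one neighbor, and the analysis is unchanged.

The following assumptions apply throughout, with $\kappa,W,G_c,R\ge1$ and $0<\gamma<1$.

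**Assumption 1.** $\|B_t\|\le\kappa$ and $\|x_1\|,\|w_t\|\le W$.

**Assumption 2.** Each $c_{i,t}$ is convex. For $D\ge1$, its subgradients have norm at most $G_cD$ wherever $\|x\|,\|u\|\le D$.

**Assumption 3.** The zero gain is $(\kappa,\gamma)$-stable.

A known stabilizing gain $K_0$, as assumed in [1], reduces to Assumption 3 by treating $u+K_0x$ as the input.

**Theorem 1 (Three or more agents).** Let $m\ge3$. Algorithm 1 with $\eta=(d_2h^2\tau T)^{-1/2}$ satisfies, for every agent $j$,
$$\mathrm{Reg}^j_T(\mathcal M)=\tilde O\big(\sqrt{d_2\Delta T}+d_2\sqrt\sigma\,T\big).$$
If $\eta$ and the first term are multiplied by $\sqrt{1+P_T}$, the bound holds against every moving policy $u_t=M^*_t\phi_t$ with $M_t^*\in\mathcal M$ and $\sum_t\|M^*_{t+1}-M^*_t\|_F\le P_T$.

The proof uses only a linear input-response representation, equation (1) below. It therefore applies to outputs that are a common bounded affine function of the state, with costs and policies defined on those outputs.

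**Theorem 2 (Two agents).** Let $m=2$ and $\sigma=0$.

(a) Some algorithm gives both agents regret $\mathrm{poly}(d_1,d_2)\,\tilde O(T^{2/3})$ against $\mathcal M$.

(b) Let $d_1\ge4$, $d_2\ge2$, $\kappa,W,G_c,R\ge3$ and $\gamma\le1/2$. For every algorithm, even with unlimited communication, some instance gives $\mathrm{Reg}^1_T(\mathcal M)=\Omega(T^{2/3}/\log T)$.

The reason for (b) is geometric. Two agents see the plant's response only along the line through their inputs. To recover $x_t^{\rm nat}$, that line must pass near the origin. It must also pass through the input actually used, so no free direction remains for exploration. The agents then face a bandit problem, and the state can charge them for switching.

**Theorem 3 (Remaining lower bounds).** Let $\kappa,W,G_c,R\ge3$. For every connected graph and every algorithm, there are an instance and an agent whose regret against $\mathcal M$ is at least

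(a) $\lfloor T/2\rfloor/4$, if $m=1$ and $\sigma=0$;

(b) $\sqrt{\sigma/m}\,\lfloor T/2\rfloor$;

(c) $\sqrt{\Delta T}/8$, if $T\ge\Delta$, even for a known LTI system with $\sigma=0$.

The linear rate in (a) is due to [2]. Part (b) shows that Theorem 1 has the right dependence on $\sigma$ for each fixed network. Part (c) shows that knowing the model would not improve its dependence on $\Delta$ and $T$ beyond logarithms.

## V. Distributed Online Control against State-Feedback Policies

The cost of a feedback policy is not convex in its gain, so gradients no longer suffice. With $d_1+d_2+1$ agents, however, arbitrarily small independent input perturbations reveal the past dynamics on all reachable states. The network can then evaluate every policy after the fact.

Some gains may destabilize the system. Algorithm 2 therefore clips their inputs and scores them pessimistically. Set
$$X=\frac{\kappa W}\gamma,\quad U=5\kappa^2X,\quad D=X+\frac{\kappa^2(U+1)}\gamma,\quad \delta=\frac{\gamma}{6\kappa^2T}.$$
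Split time into blocks $I_1,\dots,I_N$ of length $L=\Delta+1+\lceil\gamma^{-1}\log(\kappa DT)\rceil$, the last possibly shorter. Let $\mathcal N$ be a $\delta$-net of $\{K:\|K\|\le\kappa\}$ with at most $(3\kappa/\delta)^{d_1d_2}$ points. Let $\pi_K(x)$ be the projection of $-Kx$ onto the ball of radius $U$.

Call a nominal trajectory *$(K,b)$-admissible* if all its inputs have norm at most $U+1$ and, for some $b'\le b-2$,
$$\|u_t\|\le\delta\ \text{ on }I_{b'},\qquad \|u_t-\pi_K(x_t)\|\le\delta\ \text{ on }I_{b'+1},\dots,I_b.$$
Write $\bar c_t=c_t-c_t(0,0)$. Put $F_1=F_2=0$, and for $b\ge3$ define
$$F_b(K)=\frac1{4G_cD^2L}\ \sup_{(K,b)\text{-admissible}}\ \sum_{t\in I_b}\bar c_t(x_t,u_t).$$

---

**Algorithm 2: Distributed control by simulation**

**Require:** $\eta=\sqrt{\log|\mathcal N|/N}$. Agents continually forward all states, inputs and cost functions. At the start of block $b$, each agent does the following.

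1. Compute the distribution $p_b(K)\propto\exp\big(-\eta\sum_{b'\le b-2}F_{b'}(K)\big)$ on $\mathcal N$.
2. Draw $K_b\sim p_b$, maximally coupled with $K_{b-1}$.
3. If $b=1$ or $K_b\ne K_{b-1}$, use zero input in this block. Otherwise use $\pi_{K_b}$. In both cases, add to every input an independent uniform point of the ball of radius $\delta$.

---

The lazy sampling in step 2 follows [16].

**Theorem 4 (Linear state feedback).** Let $\sigma=0$.

(a) If $m>d_1+d_2$, Algorithm 2 gives $\mathrm{Reg}^j_T(\mathcal K)=\tilde O(\sqrt{d_1d_2\Delta T})$ for every $j$.

(b) Let $d_1=d_2=d$, $m\le d/300$, $\kappa=W=1$, $G_c=2$, $\gamma\le1/2$ and $d\le T\le e^{d/64}/(4d)$. For every algorithm, some instance gives
$$\mathrm{Reg}^1_T(\mathcal K)\ge\frac{T^{1-2\gamma}}{16d^3}.$$

For any fixed $\gamma<1/4$, part (b) rules out regret $\mathrm{poly}(d,\log T)\sqrt T$. The required team size is thus $\Theta(d)$. For general classes we can locate it exactly.

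**Theorem 5 (Arbitrary finite classes).** Let $\sigma=0$ and let $\mathcal G$ be complete. Consider known finite classes $\Pi$, with $|\Pi|\ge2$, of policies $u_t=\pi_t(x_t)$ satisfying $\|\pi_t(x)\|\le R$.

(a) If $m>d_1+d_2$, all agents can attain regret $C\sqrt{T\log|\Pi|}$ against any such class.

(b) If $m\le d_1+d_2$, there is a class of size $12(d_1+d_2)T$ with minimax regret at least $\frac16\lfloor T/(d_1+2)\rfloor$. Here $\kappa=3$, $\gamma=1/(d_1+2)$, $W=R=1$ and $G_c=2$.

Both lower bounds allow unlimited communication. Unlike Theorem 1, both upper bounds use exact observations, and we do not claim that they are computationally efficient.

## Conclusion

A few copies of a plant can stand in for its model even when the plant changes arbitrarily. Against disturbance-response policies, two agents make learning possible and three attain the known-model rate. Against state feedback, the required number grows linearly with the dimension. Two questions remain open: the exact threshold for linear gains, and the rate on stars with three or more vertices when only one exchange per round is allowed.

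## Supplementary

Let $\Gamma_{t,s}=A_{t-1}\cdots A_{s+1}B_s$. Unrolling the dynamics gives
$$x_{i,t}=x_t^{\rm nat}+\sum_{s<t}\Gamma_{t,s}u_{i,s}+E_{i,t},\tag{1}$$
where $\|\Gamma_{t,s}\|\le\kappa^2(1-\gamma)^{t-s-1}$, $\|x^{\rm nat}_t\|\le\kappa W/\gamma$ and $\|E_{i,t}\|\le\kappa\sigma/\gamma$.

Each lower bound uses a random instance drawn before play, and averaging yields a deterministic one. Unused coordinates and leftover rounds carry no cost. Unless stated otherwise, all agents have the same local cost.

### A. Regret Bound for Three or More Agents

We first show that every agent follows the intended policy. We then show that $\hat\nabla_t$ is nearly unbiased.

**Lemma 1 (Tracking).** In Algorithm 1, $\|\hat\phi_t^a-\phi_t\|\le C\delta$ for every leader $a$, and all states and inputs have norm at most $C$. For every agent $j$,
$$\sum_t\big(\|x_{j,t}-x_t^{M_t}\|+\|u_{j,t}-u_t^{M_t}\|\big)\le C\Big(\delta T+\sum_t\|M_{t+1}-M_t\|_F\Big).\tag{2}$$
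The trajectory of a moving comparator satisfies (2) with $M_t^*$ in place of $M_t$.

*Proof.* A pair $(a,b)$ satisfies $u_{b,s}=(1-\delta)u_{a,s}$ exactly, whatever its past estimation errors were. The input terms of (1) therefore cancel:
$$\hat x_t^a=x_t^{\rm nat}+\delta^{-1}\big(E_{b,t}-(1-\delta)E_{a,t}\big).$$
Since $\sigma\le\delta^2$, the error is at most $C\delta$. Hence $\|u_{j,t}-M_t\phi_t\|\le C\delta$ for all agents, and (1) gives boundedness. Next,
$$x_{j,t}-x_t^{M_t}=\sum_{s<t}\Gamma_{t,s}\big[(u_{j,s}-M_s\phi_s)+(M_s-M_t)\phi_s\big]+E_{j,t}.$$
Write $M_s-M_t$ as a sum of increments. For each $k$, we have $\sum_{s\le k<t}\|\Gamma_{t,s}\|\le\kappa^2/\gamma^2$, where the sum is over $s$ and $t$. This proves (2). The same computation applies to the comparator. ∎

Define
$$\nabla_t=g_t^u\phi_t^\top+\sum_{s<t}\Gamma_{t,s}^\top g_t^x\phi_s^\top .$$
By (1), for all $M,M'$,
$$\big\langle g_t,(x_t^M-x_t^{M'},\,u_t^M-u_t^{M'})\big\rangle=\langle\nabla_t,M-M'\rangle.\tag{3}$$

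**Lemma 2 (Gradient estimate).** Let $\mathcal F_s$ be generated by $\xi_1,\dots,\xi_s$, and suppose $d_2\delta\le1$. Then $M_t$ and $\nabla_t$ are $\mathcal F_{t-h-1}$-measurable, and
$$\big\|\mathbb E[\hat\nabla_t\mid\mathcal F_{t-h-1}]-\nabla_t\big\|_F\le Cd_2h\delta,\qquad \mathbb E\|\hat\nabla_t\|_F^2\le V:=Cd_2h^2.$$

*Proof.* The parameters $M_1,\dots,M_t$ use only gradient estimates of index at most $t-\tau-1$, and $\tau\ge h$. These parameters determine the trajectories of the root and its partner through round $t$. Thus $M_t$, $g_t$ and $\hat\phi^r_1,\dots,\hat\phi^r_t$ are $\mathcal F_{t-h-1}$-measurable.

Let $J=\{s\ge1:t-h\le s<t\}$. By (1) and $(1-\gamma)^h\le\delta$,
$$\Big\|z_t-\sum_{s\in J}\Gamma_{t,s}\xi_s\Big\|\le C\delta.$$
Given $\mathcal F_{t-h-1}$, the vectors $\xi_s$ with $s\in J$ are independent and centered, with covariance $I/d_2$. So $Y=\langle g^x_t,\sum_{s\in J}\Gamma_{t,s}\xi_s\rangle$ satisfies
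$$\mathbb E[d_2Y\xi_s\mid\mathcal F_{t-h-1}]=\Gamma_{t,s}^\top g_t^x\quad(s\in J),\qquad \mathbb EY^2\le C/d_2.$$
Replacing $\langle g_t^x,z_t\rangle$ by $Y$ changes $\hat\nabla_t$ by at most $Cd_2h\delta$. Replacing $\hat\phi^r$ by $\phi$ and restoring the terms $s<t-h$ changes the conditional mean by at most $C\delta$. This proves the bias bound. The second bound follows from $\|\hat\nabla_t\|_F\le C+Cd_2h(|Y|+\delta)$. ∎

**Proof of Theorem 1.** The regret is always at most $CT$, so we may assume $d_2\delta\le1$. Lemma 2 gives $\mathbb E\sum_t\|M_{t+1}-M_t\|_F\le\eta TV$.

Use (2) to replace agent $j$ by the root. Apply the subgradient inequality at $(x_{r,t},u_{r,t})$, followed by (2) and (3). This bounds the regret by
$$\mathbb E\sum_t\langle\nabla_t,M_t-M_t^*\rangle+C(\delta T+\eta TV+P_T).$$
By Lemma 2, replacing $\nabla_t$ by $\hat\nabla_t$ costs at most $Cd_2h\delta T$.

The sequence $M_{t+\tau}$ is projected gradient descent on the vectors $\hat\nabla_t$. Its standard pathwise guarantee [17] is
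$$\sum_t\langle\hat\nabla_t,M_{t+\tau}-M_t^*\rangle\le\frac{C(1+P_T)}\eta+\frac\eta2\sum_t\|\hat\nabla_t\|_F^2.$$
At most $\tau$ updates separate $M_t$ from $M_{t+\tau}$. Cauchy–Schwarz therefore gives $\mathbb E\langle\hat\nabla_t,M_t-M_{t+\tau}\rangle\le\eta\tau V$. Altogether, the regret is at most
$$C\Big(\frac{1+P_T}{\eta}+\eta\tau d_2h^2T+P_T+d_2h\delta T\Big).$$
We may take $P_T\le2RT$, and $d_2\delta\le1$ implies $d_2\le T$. Substituting $\eta$ and $\delta$ proves the theorem. ∎

### B. Regret Bounds for Two Agents

**Proof of Theorem 2(a).** We use [14, Theorem 1]. For convex $[0,1]$-valued losses on a convex body in $\mathbb R^k$, observed only at the points played, it gives an algorithm with expected regret $\mathrm{poly}(k,\log N)\sqrt N$ over $N$ rounds.

The two agents act as leader and partner with $\delta=1/T$, so they know $\phi_t$ exactly. Their total costs differ by at most $C$. Split time into $N$ batches of length $L=\lceil T^{1/3}\rceil$, and use one parameter $M_b$ in batch $b$.

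Let $I_b'$ be batch $b$ without its first $h$ rounds. Let $C_0\ge1$ bound $|\bar c_t|$ on all trajectories involved. The function
$$f_b(M)=\frac1{LC_0}\sum_{t\in I_b'}\bar c_t(x_t^M,u_t^M)\in[-1,1]$$
is convex and fixed in advance. The agents can compute the same sum along the leader's actual trajectory. Call it $\hat f_b$. By (1), $|\hat f_b-f_b(M_b)|\le C/T$.

Feed the bandit algorithm $(1+\hat f_b+U_b)/3$, where the $U_b$ are independent and uniform on $[0,1]$. Compare this with an ideal run that is fed $(1+f_b(M_b)+U_b)/3$. The ideal run faces oblivious convex losses. The two runs can be coupled so that they first disagree at any given batch with probability at most $C/T$. Hence their expectations of $\sum_bf_b(M_b)$ differ by at most $CN^2/T$.

Including the omitted rounds, the regret is at most
$$C\big(L\,\mathrm{poly}(Hd_1d_2,\log T)\sqrt N+LN^2/T+hN\big).$$
Since $N=O(T^{2/3})$, the claim follows. ∎

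The lower bound needs two elementary lemmas. The first measures how well two observations determine an intercept.

**Lemma 3.** Let $\theta=(\theta_0,\theta_1,\theta_2)$ be uniform on $[-1,1]^3$, and let $\|\nu\|_1=1$. Suppose $g(\theta)=g(\theta+\nu)$ whenever both points lie in the cube. Then $\mathbb E|g(\theta)-\theta_0|\ge|\nu_0|/4$.

*Proof.* Both points lie in the cube with probability $\prod_k(1-|\nu_k|/2)\ge1/2$. When they do, the errors at the two points sum to at least $|\nu_0|$. Integrating gives $2\,\mathbb E|g(\theta)-\theta_0|\ge|\nu_0|/2$. ∎

**Lemma 4.** Let two laws of $(Z_1,\dots,Z_N)$ have conditional densities $p_n$ and $p_n'$ given $Z_{<n}$. Put $\alpha_n=1-\int\sqrt{p_np_n'}$. If $\sum_n\alpha_n\le\alpha\le1$ along every sequence, their total variation distance is at most $\sqrt{2\alpha}$.

*Proof.* We show by induction on $N$ that the joint affinity $\int\sqrt{pp'}$ is at least $1-\alpha$. Given $Z_1$, the remaining terms sum to at most $\alpha-\alpha_1$. The affinity is therefore at least $(1-\alpha_1)(1-\alpha+\alpha_1)\ge1-\alpha$. Now use $\mathrm{TV}^2\le1-(\int\sqrt{pp'})^2$. ∎

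**Proof of Theorem 2(b).** Set
$$N=\lfloor T/2\rfloor,\qquad \ell=\lfloor\log_2N\rfloor+1,\qquad\epsilon=\frac1{24\ell N^{1/3}}.$$
Vectors in $\mathbb R^3$ are indexed by $0,1,2$. For an input $u$, write $\bar u=(1,u^{(1)},u^{(2)})$.

*Step 1: the instance.* As in [15], let $\rho(n)$ be $n$ with its lowest binary one cleared. Iterating $\rho$ reaches zero within $\ell$ steps. The intervals $(\rho(n),n]$ are dyadic, so each integer lies in at most $\ell$ of them.

Let $\omega_{n,k}$ be independent with density $f(x)=2\ell\cos^2(\pi\ell x)$ on $|x|\le1/(2\ell)$. Since $\|(\sqrt f)'\|_2^2=\pi^2\ell^2$,
$$1-\int\sqrt{f(x)f(x-a)}\,dx=\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-a)}\big\|_2^2\le5\ell^2a^2.\tag{4}$$
Define $\Omega_0=0$ and
$$\Omega_{n,k}=\Omega_{\rho(n),k}+\omega_{n,k}\quad(k=0,1),\qquad\Omega_{n,2}=\omega_{n,2}.$$
Then $|\Omega_{n,0}|,|\Omega_{n,1}|\le1/2$ and $|\Omega_{n,2}|\le1/4$.

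Let $\theta_n$ be independent and uniform on $[-1,1]^3$, and let $\chi\in\{\pm1\}$ be a hidden sign. Start at $x_1=e_1$. If $u$ is the input in round $2n-1$, the next states are
$$x_{2n}=\big(0,\ \langle\theta_n,\bar u\rangle,\ \langle\Omega_n,\bar u\rangle-\epsilon\chi u^{(2)},\ u^{(2)}\big),\qquad x_{2n+1}=\big(1,0,0,x^{(4)}_{2n}\big).$$
The costs are
$$c_{2n-1}=|u^{(1)}-1|+(|u^{(2)}|-1)_++|u^{(2)}-x^{(4)}|,\qquad c_{2n}=|u^{(1)}-\theta_{n,0}|+x^{(3)}.$$
Here $A_{2n-1}=0$ and $\|A_{2n}\|=1$, and Assumptions 1–3 hold with the stated constants.

The uncontrolled states alternate between $e_1$ and $(0,\theta_{n,0},\Omega_{n,0},0)$. The comparator applies the map $x\mapsto(x^{(1)}+x^{(2)},\chi x^{(1)})$ to $x_t^{\rm nat}$. This map has Frobenius norm $\sqrt3$. It plays $(1,\chi)$ in odd rounds and $(\theta_{n,0},0)$ in even rounds.

*Step 2: what agent 1 pays.* Write its input in round $2n-1$ as $(1+a_n,z_n+o_n)$, where $z_n$ is the second coordinate clipped to $[-1,1]$. Measurably choose $\nu_n$ with $\|\nu_n\|_1=1$ orthogonal to the vectors $\bar u$ of both agents in that round. With $z_0=0$, define
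$$q_n=|\nu_{n,0}|+|a_n|+|o_n|,\qquad S_n=\sum_{k\le n}\big(q_k+|z_k-z_{k-1}|\big).$$

The comparator pays one unit in round 1. Apart from that unit, the regret of agent 1 in rounds $2n-1$ and $2n$ is at least
$$|a_n|+|o_n|+|z_n-z_{n-1}|+|u^{(1)}_{1,2n}-\theta_{n,0}|+\Omega_{n,1}a_n+(\Omega_{n,2}-\epsilon\chi)(z_n+o_n-\chi).$$
We bound this using three facts.

- The coefficients $\Omega_{n,1}$ and $\Omega_{n,2}-\epsilon\chi$ have magnitude at most $1/2$.
- The term $\Omega_{n,2}(z_n-\chi)$ has mean zero.
- Shifting $\theta_n$ by $\nu_n$ changes nothing observed before the input of round $2n$ is chosen. Conditioning on all other randomness, Lemma 3 gives $\mathbb E|u^{(1)}_{1,2n}-\theta_{n,0}|\ge\mathbb E|\nu_{n,0}|/4$.

The expected regret $\mathcal R_\chi$ under sign $\chi$ therefore satisfies
$$\mathcal R_\chi+1\ge\mathbb E_\chi\Big[\tfrac14S_N+\epsilon\sum_n(1-\chi z_n)\Big].\tag{5}$$

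*Step 3: what the agents see.* We construct $v_n\in\mathbb R^3$ such that $\langle v_n,\bar u\rangle=u^{(2)}$ for both agents' inputs in round $2n-1$, and
$$\|v_n-(0,z_n,0)\|_\infty\le4q_n,\qquad\|v_n\|_\infty\le2.\tag{6}$$
If $q_n>1/4$, take $v_n=(0,0,1)$.

Otherwise, orthogonality to agent 1's vector gives $|\nu_{n,1}+z_n\nu_{n,2}|\le q_n$. Hence $1=\|\nu_n\|_1\le2q_n+2|\nu_{n,2}|$, so $|\nu_{n,2}|\ge1/4$. The vector $v_n=-(\nu_{n,0},\nu_{n,1},0)/\nu_{n,2}$ then has the required properties.

Put $Z_n=\Omega_n-\epsilon\chi v_n$, with $v_0=Z_0=0$. Each agent's third state coordinate in round $2n$ equals $\langle Z_n,\bar u\rangle$.

Condition on the agents' random seeds and on all $\theta_n$. The play is now a function of $Z$ that does not involve $\chi$. In particular, $v_n$, $z_n$ and $S_n$ are functions of $Z_{<n}$. Moreover,
$$Z_n=(Z_{\rho(n),0},Z_{\rho(n),1},0)+\omega_n-\epsilon\chi\mu_n,\tag{7}$$
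where $\omega_n$ is independent of $Z_{<n}$ and
$$\mu_n=\big(v_{n,0}-v_{\rho(n),0},\ v_{n,1}-v_{\rho(n),1},\ v_{n,2}\big).$$

*Step 4: information is bounded by cost.* Expand the first two coordinates of $\mu_n$ into consecutive increments of $v$. Each increment is used by at most $\ell$ indices. By (6), these increments up to time $n$ have total size at most $16S_n$. Also $\sum_{k\le n}|v_{k,2}|\le4S_n$ and $\|\mu_k\|_\infty\le4$. Therefore
$$\sum_{k\le n}\|\mu_k\|^2\le4\sum_{k\le n}\|\mu_k\|_1\le80\ell S_n.\tag{8}$$

Modify (7) by replacing $\mu_n$ with zero whenever $S_n>\epsilon N$. The modified laws for $\chi=\pm1$ have conditional shifts that differ by $2\epsilon\mu_n$ or by zero. By (4) and (8), Lemma 4 applies with
$$\alpha=20\ell^2\epsilon^2\cdot80\ell\cdot\epsilon N<1/8.$$
The modified and original laws agree on $\{S_N\le\epsilon N\}$. Consequently, the event $E=\{S_N\le\epsilon N,\ \sum_nz_n\ge0\}$ satisfies
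$$\mathbb P_{+}(E)-\mathbb P_-(E)\le1/2.$$
This inequality persists when the conditioning is removed.

The bracket in (5) is nonnegative. It is at least $\epsilon N/4$ outside $E$ when $\chi=1$, and on $E$ when $\chi=-1$. Hence $\mathcal R_++\mathcal R_-+2\ge\epsilon N/8$. One of the two signs gives regret at least $N^{2/3}/(384\ell)-1$. ∎

### C. Mismatch and Network Lower Bounds

**Proof of Theorem 3.** Scalar systems with $x_1=1$ suffice.

(b) Assume $\sigma>0$ and put $\beta=\sqrt{\sigma/m}$. Use episodes of two rounds, each with a fresh uniform sign $s$. The first cost is $|u-1|$. The next state of agent $i$ is $\beta s(1-u_i)+\zeta_i$, with independent $\zeta_i$ uniform on $[-\sigma,\sigma]$. The second cost is $|u-\beta s|$, after which the state resets to $1$. The policy $u_t=x_t^{\rm nat}$ pays nothing.

Condition on the first-round inputs, and let $a=\frac1m\sum_i|u_i-1|$. The joint observations under the two signs are within total variation $\beta ma/\sigma$. Each agent therefore pays at least $\beta(1-\beta ma/\sigma)=\beta-a$ in expectation in the second round. Averaged over agents, the episode costs at least $\beta$.

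(a) Use the same construction with $m=1$ and noise amplitude $1/4$, but count the noise as part of $w_t$. The agent pays at least $1/2$ per episode in expectation. The policy $u_t=x_t^{\rm nat}$ pays at most $1/4$.

(c) Assume $\Delta\ge1$. Every vertex is at distance at least $\Delta/2$ from one end of a diametral path. So one end $j$ has at least $m/2$ agents that far away.

Let $A_t=B_t=0$ and $w_t=1$. Split time into blocks $I_b$ of length $L=\lceil\Delta/4\rceil$, with independent uniform signs $s_b$. Every agent has cost $(|u|-1)_+$, and the far agents have the additional cost $s_bu$.

Within a block, information travels at most $2(L-1)<\Delta/2$ edges. Agent $j$'s inputs in block $b$ are thus independent of $s_b$, and its expected cost is nonnegative. By Khintchine's inequality, the better of the policies $u=\pm1$ has expected cost at most
$$-\tfrac12\,\mathbb E\Big|\sum_b|I_b|s_b\Big|\le-\tfrac14\sqrt{LT}\le-\tfrac18\sqrt{\Delta T}.\qquad∎$$

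### D. Upper Bounds for State Feedback

Let $\mathcal X_t$ be the affine set of nominal states reachable at time $t$.

**Lemma 5 (Simulation).** Let $\sigma=0$ and $m>d_1+d_2$. Suppose that every input receives a fresh independent perturbation with a density. Almost surely, for all $t$, the points $(x_{i,t},u_{i,t})$ affinely span $\mathcal X_t\times\mathbb R^{d_2}$. The observations through time $t$ then determine the response through time $t$ to any input sequence.

*Proof.* The joint law of all inputs through time $t$ has a density. The map $(u_1,\dots,u_t)\mapsto(x_t,u_t)$ is a fixed affine surjection onto $\mathcal X_t\times\mathbb R^{d_2}$. The $m$ points therefore have a joint density on the $m$-th power of this space. The space has dimension at most $m-1$, so the points span it almost surely.

Any reachable pair can thus be written as $\sum_i\lambda_i(x_{i,t},u_{i,t})$ with $\sum_i\lambda_i=1$. Its successor is $\sum_i\lambda_ix_{i,t+1}$. Induction on time completes the proof. ∎

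We use two standard facts about exponential weights with $k$ experts, $N$ rounds and losses in an interval of length one. Its regret is at most $\eta^{-1}\log k+\eta N/8$. Consecutive distributions are within total variation $\eta$.

**Proof of Theorem 4(a).** Inputs bounded by $U+1$ keep the state bounded by $D$. Hence $|F_b|\le1/2$. The regret is at most $CT$, so we may assume $L\le T$.

All data from block $b-2$ arrive before block $b$. By Lemma 5, the agents can almost surely compute $p_b$, which is deterministic. On the exceptional null event they may use any distribution.

If $K_b=K_{b-1}=K_{b-2}$, the agent's trajectory is $(K_b,b)$-admissible. This condition fails with probability at most $2\eta$. For $b\ge3$, the agent's expected block cost, normalized as in $F_b$, is therefore at most
$$\langle p_b,F_b\rangle+2\eta\le\langle p_{b+1},F_b\rangle+3\eta.$$
The distribution $p_{b+1}$ is the usual exponential weights distribution for the loss $F_b$. Hence, for every $K'\in\mathcal N$,
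$$\mathbb E\sum_t\bar c_t(x_{j,t},u_{j,t})\le4G_cD^2L\sum_bF_b(K')+CL\big(1+\sqrt{N\log|\mathcal N|}\big).\tag{9}$$

Fix $K\in\mathcal K$ and $K'\in\mathcal N$ with $\|K-K'\|\le\delta$. Stability gives $\|x_t^K\|\le X$. Consider any $(K',b)$-admissible trajectory, and let $s$ be the first round after its block $I_{b'}$. Then
$$\|x_s-x_s^{\rm nat}\|\le\kappa(1-\gamma)^LD+\kappa^2\delta/\gamma\le1,$$
so $\|x_s-x_s^K\|\le3X$. We claim that, from time $s$ to the end of $I_b$,
$$\|x_t-x_t^K\|\le3\kappa X(1-\gamma)^{t-s}+\kappa X/T.\tag{10}$$

Suppose (10) holds at all times $k$ with $s\le k<t$. Then $\|x_k\|\le5\kappa X$, so no clipping occurs and $\|u_k+Kx_k\|\le6\kappa X\delta$. Unrolling the dynamics under the stable gain $K$ gives
$$\|x_t-x_t^K\|\le3\kappa X(1-\gamma)^{t-s}+6\kappa^3X\delta/\gamma,$$
which is (10).

On $I_b$ we have $t-s\ge L$. States and inputs there are thus within $C/T$ of those of $K$. It follows that
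$$4G_cD^2L\sum_bF_b(K')\le\sum_t\bar c_t(x_t^K,u_t^K)+CL.$$
Substituting into (9) proves the bound. ∎

**Proof of Theorem 5(a).** Every agent perturbs its input by an independent uniform point of the ball of radius $1/T$. By Lemma 5 and completeness of the graph, all agents can compute every pair $(x_t^\pi,u_t^\pi)$ before acting.

Let $p_t$ be exponential weights on the losses $\bar c_t(x_t^\pi,u_t^\pi)$, scaled to an interval of length one. Following [6], each agent applies $\sum_\pi p_t(\pi)u_t^\pi$ plus its perturbation. By (1),
$$\Big\|x_{j,t}-\sum_\pi p_t(\pi)x_t^\pi\Big\|\le\sum_{s<t}\|\Gamma_{t,s}\|\big(2R\eta(t-s)+1/T\big)\le C(\eta+1/T).$$
Jensen's inequality now bounds the regret by $C(\eta^{-1}\log|\Pi|+\eta T+1)$. Choose $\eta=\sqrt{\log|\Pi|/T}$. ∎

### E. Lower Bounds for State Feedback

Both lower bounds use the following game. A hidden policy $\pi$ is drawn from a prior. There are $N$ episodes, each with the same starting state and with fresh dynamics independent of $\pi$. Only the last round of an episode has a cost, namely
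$$-s\,u^{(1)}+(|u^{(1)}|-a)_+,\qquad s\in\{\pm1\}.$$
In that round, $\pi$ plays $u^{(1)}=a\,y(\pi)$, where $y(\pi)\in[-1,1]$ depends on the episode's dynamics. The sign $s$ is drawn with conditional mean $y(\pi)$.

The *record* consists of the agents' seeds and observations, and may include extra information about the dynamics. For each fixed $\pi$, let $\beta_n(\pi)$ be the conditional mean of $y(\pi)$ in episode $n$, given the record just before its sign $s_n$ is revealed. Let $\mathbb P_0$ be the law of the record when all signs are replaced by fair coins.

**Lemma 6.** Suppose that the prior average of $\mathbb E_0|\beta_n(\pi)|$ is at most $b$ for every $n$. Then every agent has expected regret at least $aN(\mathbb Ey^2-Nb)$.

*Proof.* The likelihood ratio of the record under $\pi$, relative to $\mathbb P_0$, is $\Lambda=\prod_n(1+s_n\beta_n(\pi))$. Each factor is nonnegative and has conditional mean one under $\mathbb P_0$. Telescoping gives
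$$\mathbb E_0|\Lambda-1|\le\sum_n\mathbb E_0\Big[|\beta_n|\prod_{k>n}(1+s_k\beta_k)\Big]=\sum_n\mathbb E_0|\beta_n|.$$

An agent's cost is at least $-\sum_ns_n\tilde u_n$, where $\tilde u_n$ is its last-round input $u^{(1)}$ clipped to $[-a,a]$. This sum has magnitude at most $aN$ and mean zero under $\mathbb P_0$. Its true mean is therefore at least $-aN^2b$. The hidden policy has expected cost $-aN\,\mathbb Ey^2$. ∎

**Proof of Theorem 4(b).** Let $L=\lceil\log_2(4dT)\rceil$ and $N=\lfloor T/(L+1)\rfloor$. Each episode starts at $e_1$. Its first $L$ transitions are $x\leftarrow(1-\gamma)Q_ku$ for $k=1,\dots,L$, with independent Haar orthogonal matrices $Q_k$. Its last transition resets the state.

The hidden policy is $u=Kx$ with $K$ Haar orthogonal, and it belongs to $\mathcal K$. In the notation above,
$$a=(1-\gamma)^L,\qquad y(K)=e_1^\top KQ_LK\cdots Q_1Ke_1,\qquad\mathbb Ey^2=1/d.$$

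Let $P_k$ be the projection onto the span of the $m$ inputs at step $k$. The agents observe exactly $Q_kP_k$, and $P_k$ is chosen before they see anything about $Q_k$. Given the record before the sign is revealed, the matrices $Q_k$ are therefore independent. The conditional law of $Q_k$ is invariant under right multiplication by $2P_k-I$, so its mean is $Q_kP_k$. Hence
$$\beta_n(K)=e_1^\top K(Q_LP_L)K\cdots(Q_1P_1)Ke_1.$$
Let $P'_k$ project onto the range of $Q_kP_k$, and put $P_0'=e_1e_1^\top$. Then
$$|\beta_n(K)|\le\prod_{k=1}^L\|P_kKP_{k-1}'\|.$$

Under $\mathbb P_0$, these projections are independent of $K$ and have rank at most $m$. Take $1/4$-nets, each of size at most $9^m$, of the unit spheres of their ranges. The norm $\|P_kKP'_{k-1}\|$ is at most twice the largest value of $\langle v,Kv'\rangle$ over the two nets. The spherical cap bound gives $\mathbb P(\langle v,Kv'\rangle>1/4)\le e^{-d/32}$. Since $m\le d/300$,
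$$\mathbb P\big(\|P_kKP_{k-1}'\|>1/2\big)\le81^me^{-d/32}\le e^{-d/64}.$$

Lemma 6 thus applies with $b=2^{-L}+Le^{-d/64}$. The choice of $L$ and the upper bound on $T$ give $Nb\le1/(2d)$, so the regret is at least $aN/(2d)$.

Finally, $L+1\le d/2$ and $T\ge d$ give $N\ge T/d$. Since $1-\gamma\ge4^{-\gamma}$, we also have $a\ge(8dT)^{-2\gamma}\ge T^{-2\gamma}/(8d)$. The claim follows. ∎

**Proof of Theorem 5(b).** Put $d=d_1+d_2$. Choose $12dT$ points $z_k$ in the unit ball of $\mathbb R^d$ such that any $d+1$ of the vectors $\bar z_k=(1,z_k)$ are linearly independent. By compactness, there is $\varrho>0$ such that every unit vector $\nu$ satisfies $|\langle\nu,\bar z_k\rangle|<\varrho$ for at most $d$ indices $k$.

Each episode starts at zero and has $d_1+2$ rounds.

- In round $l\le d_1$, the transition is $x\leftarrow x+u^{(1)}e_l$.
- In round $d_1+1$, it is $x\leftarrow\langle\theta,(1,x,u)\rangle e_1$, with $\theta$ uniform in the unit ball of $\mathbb R^{d+1}$.
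- The last transition resets the state.

All $A_t$ have norm at most one, and any product of $d_1+2$ consecutive ones vanishes. Assumption 3 therefore holds with the stated constants.

Policy $k$ steers so that $(x,u)=z_k$ in round $d_1+1$. In the last round it plays $\cos(\omega x^{(1)})e_1$, for a frequency $\omega$ chosen below. Take the uniform prior, $a=1$ and $y(k)=\cos(\omega\langle\theta,\bar z_k\rangle)$. By the Riemann–Lebesgue lemma, $\mathbb Ey^2\ge1/3$ for large $\omega$.

Since $m\le d$, some unit vector $\nu$ is orthogonal to all the agents' vectors $(1,x_i,u_i)$ in round $d_1+1$. Add the projection of $\theta$ onto $\nu^\perp$ to the record. Given this projection, $\theta$ is uniform on a chord parallel to $\nu$. The chord's length $\lambda$ is almost surely positive, and its law does not depend on $\nu$. Integrating the cosine along the chord gives
$$|\beta_n(k)|\le\min\{1,\ 2/(\omega\varrho\lambda)\}$$
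for all but $d$ indices $k$.

Choose $\omega$ so large that the right side has mean at most $1/(12T)$. Lemma 6 then applies with $b=1/(6T)$. It gives regret at least $N/6$, where $N=\lfloor T/(d_1+2)\rfloor$. ∎
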